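# A Linear Time Approximation Algorithm for the Maximum Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm for the undirected maximum traveling salesman problem with nonnegative weights. For every fixed $r<\frac{120}{149}\approx 0.8054$, it runs in time linear in the size of the input and returns a tour whose expected weight is at least $r$ times the optimum. The best previously published guarantee is $\frac45$, in $O(n^3)$ time.

**Keywords:** Analysis of algorithms, maximum traveling salesman, linear time approximation.

## 1 Introduction

Let $G=(V,E)$ be a complete undirected graph on $n$ vertices with edge weights $w(e)\ge0$, and write $w(X)$ for the total weight of an edge set $X$. The *maximum traveling salesman problem* asks for a Hamiltonian cycle (a *tour*) of the largest weight, denoted by $opt$. The input is the list of the $m$ edges of positive weight. Thus linear time means $O(n+m)$, which is $O(n^2)$ for a full weight matrix. Arithmetic on weights, including rounding and taking logarithms, has unit cost.

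Fisher, Nemhauser and Wolsey [7] obtained a guarantee of $\frac23$. Hassin and Rubinstein [11] obtained every $r<\frac57$ in $O(n^3)$ time, and Serdyukov [18] obtained $\frac34$. Later bounds are $\frac{25}{33}-\epsilon$ (randomized) [12], $\frac{61}{81}$ [4] and $\frac79$ [17]. The best published bound known to us is the $\frac45$ of Dudycz, Marcinkowski, Paluch and Rybicki [6], which takes $O(n^3)$ time. With just two approximate matching computations one gets $\frac23-\epsilon$ [1].

We show that every fixed $r<\frac{120}{149}$ can be achieved in expectation in $O(n+m)$ time. This improves both the ratio and the dependence on $n$ in [6] and [11]. The gain in the ratio over [6] is small, and the main improvement is in the running time. The constant hidden in $O(n+m)$ grows very fast as $r$ approaches its limit.

From [6] we take the idea of splitting two copies of a 2-matching and one matching into three sets of paths, the orientation rule used to do so, and the name *kite* for the obstacle to such a splitting. Our treatment of kites is different: we attach them to the ends of the other paths. This needs a nearly optimal 2-matching without triangles. For that problem there are an approximation scheme taking $n^{O(1/\epsilon)}$ time [3] and an exact polynomial algorithm [15]. We compute a sufficient substitute in linear time.

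Lemma 1 is a variant of the decomposition theorem of Kobayashi and Noguchi [13], and Lemma 2 is a standard cutting argument (see [3]). The random labels follow color coding [2] and its use for matchings [8, 14]. The edge coloring in Lemma 5 is close to a theorem of R. P. Gupta [10], and the reduction to bounded weights follows M. Gupta and Peng [9].

## 2 The algorithm

A *2-matching* is an edge set in which all degrees are at most 2. A *linear forest* is a 2-matching without cycles. It extends to a tour without loss of weight. The main part of the algorithm is Procedure *Forest* (Figure 1), which finds a heavy linear forest when the weights are bounded integers. General weights are treated at the end of the section.

Fix an integer $B\ge5$ and set
$$\eta=1/B,\qquad W=B^B,\qquad L=4WB,\qquad K=6(L+1),$$
$$\gamma=\frac{\eta}{24W(2L+1)(L+1)},\qquad \beta=\frac{\gamma}{24\cdot 9^{K^2}K^K},\qquad R=\Big\lceil\frac4{\beta\eta}\Big\rceil .$$
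Duan and Pettie [5] showed that, for fixed $\xi>0$, a matching of at least $1-\xi$ times the maximum weight can be found in linear time in any graph. An *approximate matching* means the output of their algorithm with $\xi=\beta/4$, after edges of negative weight are discarded.

Until Theorem 9, the weights are integers in $[0,W]$, not all zero, and $\Lambda$ is the maximum weight of a linear forest. A linear forest of positive edges then has at most $\Lambda$ edges.

```
Forest
  input    A complete graph with integer weights in [0,W].
  returns  A linear forest.
  begin
  C  := Cover.        % a 2-matching without triangles
  F1 := the 4-cycles of C, each without its lightest edge.
  M  := Match(C).     % a matching
  Split the part of 2C+M outside the kites into three
     linear forests (Lemma 5).
  Attach the kites to these forests (Lemma 6).
  F2 := the heaviest of the three forests.
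  return the heavier of F1 and F2.
  end Forest
```
Figure 1: Procedure *Forest*

*Cover* and *Match* both improve a solution by many short exchanges at a time. We first describe these exchanges.

Let $X$ and $Y$ be 2-matchings. Call the edges of $X\setminus Y$ *red* and those of $Y\setminus X$ *blue*. A *pairing* chooses at each vertex a maximal collection of disjoint pairs, each consisting of a red and a blue edge at that vertex. The two edges of a pair are *partners*. Following partners splits the red and blue edges into alternating trails.

**Lemma 1** *Let $X$ be a 2-matching without triangles and let $Y$ be a linear forest. There is a pairing such that, for each of its trails $P$, every triangle of $X\cup P$ contains two partners.*

**Proof:** We first remove all copies of $K_4$ from $X\cup Y$. In such a copy, $Y$ has at most three edges. So the vertices can be named so that $X$ contains the path $0,1,2,3$, the diagonals $02$ and $13$ are blue, and $03\in X\cup Y$.

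Delete the two diagonals from $Y$. The four vertices now have degree at most 1 in $Y$. Since $Y$ was acyclic, at most one pair of them is still joined by a path, and this pair is a side of the cycle $0,1,2,3$. Add to $Y$ two opposite sides other than this one. The result is a linear forest. Both added sides belong to $X$, because if $03\notin X$ then $03\in Y$, and we add $01$ and $23$.

Pair the four exchanged edges with each other, so that they form a closed trail $P$. Vertices 1 and 2 have no neighbors in $X\cup P$ outside the $K_4$. Hence a triangle of $X\cup P$ lies inside it, and contains a diagonal and one of the added sides, which are partners. This step reduces the number of blue edges, so by repeating it we may assume that $X\cup Y$ has no $K_4$.

A *corner* of a triangle of $X\cup Y$ is a vertex at which a red and a blue edge of the triangle meet. Every triangle has a corner. Corners of two triangles *clash* if they are at the same vertex and use a common edge. It suffices to choose one corner in each triangle without clashes, since these pairs can be extended to a pairing.

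Suppose that $\mathcal T$ is a minimal family of triangles for which there is no such choice. By minimality, every corner of a member of $\mathcal T$ clashes with a corner of another member. Consider triangles $vuz$ and $vuz'$ that clash at $v$.

- If $vu$ is red, then $vz$ and $vz'$ are blue. The edges $uz,uz'$ are not both in $X$, by the degree bound, and not both in $Y$, by acyclicity. So one is red and the other is blue.
- If $vu$ is blue, then $vz$ and $vz'$ are red. The edges $uz,uz'$ are not both in $Y$. So either one is red and the other is blue, or both are in $X$.

Suppose first that no member of $\mathcal T$ has two blue edges. Then a member can clash only with the other triangle on the same blue diagonal $uv$ of a 4-cycle of $X$. By minimality $\mathcal T$ consists of two such triangles. Both have a corner at $v$, say. At most one side at $u$ is in $Y$, so one of them also has a corner at $u$. This gives a choice without clashes, a contradiction.

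So $\mathcal T$ contains a triangle $uvz$ with $uz,vz$ blue and $uv$ red. Its corner at $v$ clashes with a member of $\mathcal T$ of one of two kinds:

(i) a triangle $vut$ with $vt$ blue and $ut$ red;

(ii) a triangle $vzt$ with $vt$ and $tz$ red.

The same holds at $u$, with $u$ and $v$ interchanged and a vertex $t'$ in place of $t$. There are three cases.

- The kinds differ, say (ii) at $v$ and (i) at $u$. Then $t$ and $t'$ are red neighbors of $v$ other than $u$. Hence $t=t'$, and $\{u,v,z,t\}$ is a $K_4$.
- Both are of kind (i). Then $Y$ contains the path $t,v,z,u,t'$. The triangle $vut$ has a corner at $t$, which clashes with some triangle having a third vertex $s$. As $s$ is a neighbor of $u$ or $v$, we have $s\in\{z,t'\}$. If the common edge is $tu$, then $ts$ is blue and closes a cycle in $Y$. If it is $tv$, then $\{s,t,u,v\}$ is a $K_4$.
- Both are of kind (ii). Then $X$ contains the cycle $u,v,t,z,t'$. The triangle $vzt$ has a corner at $z$. A clash on $zt$ makes $u$ adjacent to $t$, and a clash on $zv$ makes $t'$ adjacent to $v$. Either gives a $K_4$.

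Each case is a contradiction. ∎

The *gain* of a subtrail is the weight of its blue edges minus the weight of its red edges. A *window* is a subtrail with at most $2L+1$ edges that contains all partners of its blue edges.

**Lemma 2** *Let $X,Y$ be 2-matchings with a pairing, and let $|Y|\le\Lambda$. Suppose that edge weights $w'$ are multiples of $\frac1{24}$ in $[-W,W]$, and that $w'(Y)-w'(X)\ge\eta\Lambda$. Then there are at least $\gamma\Lambda$ vertex disjoint windows, each of gain at least $\frac1{24}$ under $w'$.*

**Proof:** Cut each trail with more than $L$ blue edges into pieces with at most $L$ blue edges. Cut at red edges, and put each such edge in both adjacent pieces. The pieces and the uncut trails are windows. We need at most $2\Lambda/L$ cuts, so the total gain is at least $\eta\Lambda-2W\Lambda/L=\eta\Lambda/2$.

A window gains at most $(2L+1)W$. Hence at least $\eta\Lambda/(2W(2L+1))$ windows have positive gain. Each has at most $2L+2$ vertices, and each vertex lies on at most six windows. A greedy choice keeps a fraction $1/(12(L+1))$ of them. ∎

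Procedure *Cover* (Figure 2) looks for windows by a matching computation in an auxiliary graph. Give each vertex two *slots*. Place every edge of the current 2-matching $C$ in one slot at each of its ends, with different edges in different slots.

A *template* is a simple graph on the labels $1,\dots,K$ whose edges are colored red or blue and carry a slot number, 1 or 2, at each end. There are at most $9^{K^2}$ templates. A template is *safe* if each of its triangles that has a blue edge contains two edges, at least one of them blue, with the same slot number at their common end.

Fix a template and a labeling $\phi:V\to\{1,\dots,K\}$. A vertex $v$ *fits* if, for every $vu\in C$, the pair $\phi(v)\phi(u)$ is a red edge whose slot number at $\phi(v)$ is the slot of $vu$ at $v$. The vertices of the *slot graph* are the slots. Its edges are:

- the edges of $C$, in their slots;
- each positive edge $uv\notin C$ such that $u$ and $v$ fit and $\phi(u)\phi(v)$ is blue, in the slots given by the template.

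```
Cover
  begin
  C := the empty set.  Draw t uniformly from {0,...,R-1}.
  repeat t times:
     Draw a safe template and a labeling uniformly at random.
     Compute an approximate matching C' in the slot graph.
     if w(C') > w(C) then C := C'.
     Replace each 4-cycle of C by a heaviest 4-cycle on its vertices.
  return C.
  end Cover
```
Figure 2: Procedure *Cover*

For a linear forest $O$, let $C_O$ consist of the edges of $C$ that share a vertex with an edge of $O$.

**Lemma 3** *Cover returns a 2-matching $C$ without triangles. With probability at least $1-\eta$, every linear forest $O$ of positive edges satisfies*
$$w(O)\le w(C_O)+\eta\Lambda.\tag{1}$$

**Proof:** A matching in the slot graph gives a 2-matching of $G$. Suppose that it contains a triangle. The triangle has an edge $uv\notin C$, so $u$ and $v$ fit, and $\phi$ maps the triangle to a triangle of the template with a blue edge. By safety, two of its edges, one of them blue, have the same slot number at some label. The vertex with this label meets an edge outside $C$, so it fits. The two edges therefore occupy the same slot, a contradiction.

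Removing a lightest edge from each cycle now shows that every matching in the slot graph weighs at most $\frac43\Lambda$.

Suppose that (1) fails for some $O$ at the start of an iteration. Apply Lemmas 1 and 2 with $X=C_O$ and $Y=O$, and let $P$ be one of the resulting windows. Give distinct labels to the vertices of $P$ and their neighbors in $C$, of which there are at most $K$ in all. Define a template as follows.

- The red edges are the edges of $C$ that meet $P$, with their present slots.
- The blue edges are those of $P$. At each end, a blue edge takes the slot of its partner, or an empty slot of its own if it has no partner.

There are enough empty slots because the pairing is maximal. The template is safe by Lemma 1.

With probability at least $9^{-K^2}K^{-K}$, the iteration draws this template and these labels. Then $P$ can be exchanged within the slot graph. The windows are vertex disjoint, so all those for which this happens can be exchanged together. Thus a maximum matching in the slot graph exceeds $w(C)$ by at least $\beta\Lambda$ in expectation. The approximation loses at most $\beta\Lambda/3$, so $w(C)$ increases by at least $\beta\Lambda/2$ in expectation.

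Imagine that $R$ iterations are performed. The weight never decreases and never exceeds $\frac43\Lambda$. Hence the expected number of iterations that start with (1) failing is at most $8/(3\beta)\le\eta R$. The output is the starting solution of a uniformly random one of them. ∎

From now on $C$ is fixed. A *square* is the vertex set $S$ of a 4-cycle $Z_S$ of $C$, and $E(S)$ is the set of its six edges in $G$. Define
$$D_S=\tfrac16\Big(w(Z_S)-\min_{e\in Z_S}w(e)\Big),\qquad D=\sum_S D_S .$$
Thus $w(F_1)=6D$. A square is a *kite* of a matching $M$ if $|M\cap E(S)|=2$.

Procedure *Match* (Figure 3) seeks a heavy matching with few kites. It uses the potential
$$\Phi(M)=w(M)-\sum_S\frac{D_S}4\,|M\cap E(S)|-\sum_{S\text{ a kite of }M}\frac{D_S}2 .$$
A *selection* $Q$ for $M$ picks one edge from each of the three perfect matchings of every square. If $M$ has exactly one edge in $E(S)$, this edge may not be picked. Obtain weights $w_Q$ from $w$ by subtracting $D_S/4$ on $E(S)$, and a further $D_S/2$ on the edges picked in $S$. Then $w_Q(M)=\Phi(M)$, and $w_Q(M')\le\Phi(M')$ for every matching $M'$. These weights are multiples of $\frac1{24}$ in $[-W,W]$.

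```
Match(C)
  begin
  M := the empty set.  Draw t uniformly from {0,...,R-1}.
  repeat t times:
     Draw a selection Q for M uniformly at random.
     Compute an approximate matching M' for the weights w_Q.
     if Phi(M') > Phi(M) then M := M'.
  return M.
  end Match
```
Figure 3: Procedure *Match*

**Lemma 4** *With probability at least $1-\eta$, the matching returned by Match satisfies*
$$w(M)-\sum_{S\text{ a kite of }M}D_S\ \ge\ \frac\Lambda2-\frac58D-\eta\Lambda.\tag{2}$$

**Proof:** Split an optimal linear forest of positive edges into matchings $M_1,M_2$. Given the current $M$, let $Q_i$ be a selection that contains as few edges of $M_i$ as possible. Let $D'$ be the sum of $D_S$ over the squares with $|M\cap E(S)|=1$.

In any square, $Q_i$ contains at most one edge of $M_i$. In a square not counted in $D'$, it contains one only if the square is a kite of $M_i$. Since $M_1\cup M_2$ has at most three edges in a square, this happens for at most one $i$. Therefore
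$$\tfrac12\big(w_{Q_1}(M_1)+w_{Q_2}(M_2)\big)\ge\tfrac12\Lambda-\tfrac38D-\tfrac14D-\tfrac14D'.$$
On the other hand, $\Phi(M)$ equals the left side of (2) minus $\frac14D'$. So if (2) fails, then $w_{Q_i}(M_i)-w_{Q_i}(M)\ge\eta\Lambda$ for some $i$.

Apply Lemma 2 to $X=M$ and $Y=M_i$ with the weights $w_{Q_i}$. A window has edges in at most $2L+1$ squares. With probability at least $8^{-(2L+1)}$, the random selection $Q$ agrees with $Q_i$ on all of them, and the window then has the same gain under $w_Q$. As in Lemma 3, $\Phi(M)$ increases by at least $\beta\Lambda/2$ in expectation. Since $0\le\Phi(M)\le\Lambda$ throughout, the same count of iterations completes the proof. ∎

Now fix $M$ as well. Let $C_0$ and $M_0$ be obtained from $C$ and $M$ by deleting the edges inside kites. No edge of $C_0\cup M_0$ meets a kite.

**Lemma 5** *The multigraph consisting of two copies of $C_0$ and one copy of $M_0$ can be split into three linear forests in $O(n)$ time.*

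**Proof:** We shall give each vertex $v$ outside the kites a color $\chi(v)\in\{1,2,3\}$, so that the two ends of each edge of $M_0$ agree and every cycle of $C_0$ sees all three colors.

Given $\chi$, orient each path and cycle of $C_0$. Give the two copies of the arc leaving $v$ the two colors other than $\chi(v)$, and give each edge of $M_0$ the color of its ends. Assign each arc to its tail, and each edge of $M_0$ to both its ends. In any one color, a vertex is assigned at most one edge and has at most one entering arc. So its degree is at most 2. Moreover, a cycle has as many edges as vertices, so a monochromatic cycle contains no edge of $M_0$. It would thus be a cycle of $C_0$ on which $\chi$ misses its color, and there is none.

To find $\chi$, consider a cycle $Z$ of $C_0$. Call an edge of $M_0$ *outer* for $Z$ if exactly one of its ends lies on $Z$. The unmatched vertices of $Z$, and the edges of $M_0$ with both ends on $Z$, can be colored freely at the end.

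- If $Z$ has at most one outer edge, then its outer edges and freely colored objects number at least three, because $Z$ is neither a triangle nor a kite. Nothing is required.
- If all vertices of $Z$ have outer edges, mark the ends on $Z$ of four of them. We require these edges to show three colors.
- Otherwise, mark the ends on $Z$ of two outer edges. We require these edges to differ, and a freely colored object supplies the third color.

Form a multigraph from the edges of $M_0$ that have a marked end. Identify the marked ends on each cycle into one node, and leave the unmarked ends as leaves. Add a loop at each node with two marked ends. The maximum degree is at most 4. Using Euler tours, as in Petersen's 2-factor theorem, orient this multigraph and split it into two classes, each with all indegrees and outdegrees at most 1.

Ignoring loops, color the first class properly with three colors. A node with four marked ends now sees two colors. Give the third color to its leaving arc in the second class. Then color the remaining arcs of the second class one at a time, each differently from its at most two colored neighbors in that class.

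At a node with a loop, the other two arcs belong to the same class. If this is the second class, the leaving arc was colored in the last step. In either case the two arcs differ. ∎

Every vertex outside the kites has degree at most 5 in this multigraph. So it has degree at most 1 in one of the three forests, and we can attach a kite there.

Let $S$ be a kite and $j\in S$. A *$j$-pattern* consists of three Hamiltonian paths of $S$, not necessarily distinct, such that every vertex of $S$ is an end of at least one of them and $j$ is an end of at least two. Let $h_j$ be the largest total weight of a $j$-pattern.

Form a bipartite graph with the kites on one side. The other side consists of $V$ and a private node for each kite. The weights $b$ are as follows.

- A positive edge $jv$ with $j\in S$ and $v\notin S$ gives an edge from $S$ to $v$ of weight $h_j+w(jv)$.
- The edge from $S$ to its private node has weight $\max_{j\in S}h_j$.

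*Forest* computes an approximate matching $N$ in this graph and matches every uncovered kite to its private node.

**Lemma 6** *From any matching $N$ that covers the kites, one can construct in $O(n)$ time three linear forests of total weight $2w(C_0)+w(M_0)+b(N)$.*

**Proof:** Regard the forests of Lemma 5 as three colors. Each kite takes the $j$-pattern that defines the weight of its edge in $N$. Unless it is matched to its private node, it also takes the *link* $jv$, directed from $j$ to $v$. At most one link leaves each kite, and at most one enters each vertex. The three paths of a kite will receive different colors.

In each kite choose an *exit path* that ends at $j$. For each vertex $u$ of the kite choose an *entry path* that ends at $u$, where the entry path of $j$ differs from the exit path. If the kite lies on a directed cycle of kites, and the link of this cycle enters it at $u$, we also make the exit path differ from the entry path of $u$. Both conditions can be met because two paths end at $j$.

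A link will have the color of the exit path at its tail. If its head lies in a kite, this will also be the color of the entry path there. Otherwise it will be a color in which the head has degree at most 1. These rules keep all degrees at most 2.

First color the links of each directed cycle of kites so that consecutive links differ, and color the paths of these kites accordingly. Each path meets at most one of these links in its own color, so no monochromatic cycle arises. Color the paths of the kites without a link arbitrarily.

Process the remaining kites in an order in which the head of each link has already been treated. The head determines the color of the link and of the exit path, and the other two paths take the remaining colors. Each step joins a new path to a forest by a single edge, so it creates no cycle. ∎

The next lemma bounds the loss inside a kite.

**Lemma 7** *Let $S$ be a kite, let $O_S\subseteq E(S)$ be a linear forest with degrees $d_j$, and put $r_S=1/\sum_{j\in S}(2-d_j)$. Then $r_S\le\frac12$, and*
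$$r_S\Big(\sum_{j\in S}(2-d_j)h_j+w(Z_S)-w(O_S)\Big)\ \ge\ 2w(Z_S)+w(M\cap E(S))-D_S .$$

**Proof:** The bound on $r_S$ follows from $|O_S|\le3$. Write $Z=Z_S$. Since $Z$ is a heaviest 4-cycle on $S$, we can name its vertices $0,1,2,3$ in cyclic order so that
$$p=w(01)+w(23)\ \ge\ q=w(12)+w(30)\ \ge\ w(02)+w(13).$$
In particular $w(M\cap E(S))\le p$. Put $y_j=h_j-2w(Z)-p+D_S$ and $\hat w(ij)=w(ij)+y_i+y_j$. Then
$$\hat w(Z)-\hat w(O_S)=\sum_j(2-d_j)y_j+w(Z)-w(O_S),$$
so it suffices to prove that $\hat w(O_S)\le\hat w(Z)$.

The paths $Z-12$ and $Z-30$, together with any Hamiltonian path that ends at $j$, form a $j$-pattern. Taking as the third path $Z-g$, or the path consisting of $01$, $23$ and a diagonal $d$, gives
$$y_j\ge D_S-w(g)\quad\text{for a side $g$ at $j$},\tag{3}$$
$$y_j\ge D_S+w(d)-q\quad\text{for the diagonal $d$ that avoids $j$}.\tag{4}$$

Let $f$ be a side, and let $f',f''$ be the adjacent sides. By (3), $\hat w(f)\ge2D_S-w(g)$ for each $g\in\{f,f',f''\}$. These three sides weigh at most $6D_S$ in total, so $\hat w(f)\ge0$.

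Let $d$ be a diagonal, and let $i,j$ be the other two vertices. By (3), $y_i+y_j\ge2D_S-q$. By (4), $y_i+y_j\ge2D_S+2(w(d)-q)$. Averaging, and using $2D_S\ge w(Z)/4\ge q/2$, we get $y_i+y_j\ge w(d)-q$. This says that $\hat w(d)\le\hat w(12)+\hat w(30)$. We also have
$$\hat w(02)+\hat w(13)\le\hat w(12)+\hat w(30)\le\hat w(01)+\hat w(23).$$
Thus, under $\hat w$, any set of diagonals weighs at most as much as either pair of opposite sides.

If $O_S$ has no diagonal, the claim follows because the sides are nonnegative. If it has a diagonal, it cannot contain two adjacent sides. Its sides then lie in one opposite pair, and its diagonals weigh at most as much as the other pair. ∎

**Theorem 8** *For integer weights in $[0,W]$, Forest returns a linear forest of expected weight at least $(\frac{120}{149}-4\eta)\Lambda$.*

**Proof:** With probability at least $1-2\eta$, the conclusions of Lemmas 3 and 4 both hold. Assume that they do. Let $O$ be an optimal linear forest of positive edges. For a kite $S$, let $O_S=O\cap E(S)$, let $\delta_S$ be the set of edges of $O$ with exactly one end in $S$, and take $d_j$ and $r_S$ from Lemma 7. All sums over $S$ below range over the kites.

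In the bipartite graph, put the value $r_S$ on each edge from $S$ that corresponds to an edge of $\delta_S$. Put the rest of one unit on the private edge of $S$. A vertex of $V$ receives at most $2\cdot\frac12$, so this is a fractional matching. At most $2-d_j$ edges of $\delta_S$ meet $j$. Since the bipartite matching polytope is integral, the maximum weight $b^*$ of a matching satisfies
$$b^*\ge\sum_S r_S\Big(\sum_{j\in S}(2-d_j)h_j+w(\delta_S)\Big).\tag{5}$$
Lemma 6 gives $b^*\le3\Lambda$, and hence $b(N)\ge b^*-3\eta\Lambda$.

Next, choose each kite $S$ with probability $r_S$, and delete from $O$ all edges that meet a chosen kite. For the resulting forest $O'$, the set $C_{O'}$ contains no edge of a chosen kite. Apply (1) to $O'$ and take expectations:
$$w(C)\ge(1-\eta)\Lambda+\sum_S r_S\big(w(Z_S)-w(O_S)-w(\delta_S)\big).\tag{6}$$
The terms $w(\delta_S)$ cancel when we add (5) and (6). By Lemma 7,
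$$w(C)+b(N)\ge(1-4\eta)\Lambda+\sum_S\big(2w(Z_S)+w(M\cap E(S))-D_S\big).$$
Now use Lemma 6, then (2) and the bound $w(C)\ge(1-\eta)\Lambda$ from (1):
$$3w(F_2)\ \ge\ w(C)+w(M)-\sum_SD_S+(1-4\eta)\Lambda\ \ge\ \Big(\frac52-6\eta\Big)\Lambda-\frac58D .$$
Since $D=w(F_1)/6$, this gives $w(F_2)+\frac5{144}w(F_1)\ge(\frac56-2\eta)\Lambda$. Therefore
$$\max\{w(F_1),w(F_2)\}\ge\Big(\frac{120}{149}-2\eta\Big)\Lambda .$$
Multiplying by $1-2\eta$ proves the theorem. ∎

Algorithm *Linear_TSP* (Figure 4) reduces general weights to this case. Let $w_{\max}>0$ be the largest weight. The *level* of a positive edge $e$ is the integer $\ell$ with $B^{-\ell-1}<w(e)/w_{\max}\le B^{-\ell}$.

```
Linear_TSP
  input    A complete graph with nonnegative weights; an integer B >= 5.
  returns  A tour.
  begin
  if n <= B then return an optimal tour.
  Discard the edges lighter than w_max/(Bn).
  Draw i uniformly from {0,...,B-1}.
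  Discard the edges whose level is i modulo B.
  Group the other levels into blocks of B-1 consecutive integers.
  for each block l,...,l+B-2 that contains an edge:
     Divide its weights by w_max/B^(l+B) and round down.
     Apply Forest on the ends of its edges, with all other weights 0.
     Keep only the edges of the result that belong to the block.
  Delete each kept edge that meets a kept edge of a heavier block.
  return a tour containing the remaining edges.
  end Linear_TSP
```
Figure 4: Algorithm *Linear_TSP*

**Theorem 9** *For arbitrary nonnegative weights, Linear_TSP returns a tour of expected weight at least $(\frac{120}{149}-\frac{13}B)\,opt$. For fixed $B$ it runs in $O(n+m)$ time.*

**Proof:** Assume $n>B$, and start from an optimal tour. Each of the following four steps retains at least a fraction $1-1/B$ of the weight, the third in expectation:

1. removing a lightest edge of the tour;
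2. discarding the very light edges, since $n$ of them weigh less than $w_{\max}/B$;
3. discarding the levels congruent to $i$;
4. rounding, since the scaled weights lie in $(B,B^B]$.

In step 2 we may first replace the path from step 1 by an optimal linear forest, whose weight is at least $w_{\max}$. The restriction of this forest to a block is a linear forest. By Theorem 8, the kept edges therefore have expected total weight at least $(1-\frac1B)^4(\frac{120}{149}-\frac4B)\,opt$.

A kept edge $e$ meets at most four kept edges of the block that comes $t$ places after its own, and each of them weighs at most $B^{-t}w(e)$. So the final deletion loses at most a fraction $4/(B-1)\le5/B$. The edges that remain from different blocks share no vertex, and hence they form a linear forest. This proves the bound on the weight.

There are $O(\log n)$ levels, so the edges are distributed among the blocks in linear time. In one block, *Forest* computes at most $2R$ approximate matchings. Each of the graphs involved has size linear in the number of edges of the block, and is built by scanning these edges. The weights inside all squares are found by one such scan. Lemmas 5 and 6 also take linear time. Summing over the blocks gives $O(n+m)$. ∎

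For a given $r<\frac{120}{149}$, we take $B\ge5$ with $13/B\le\frac{120}{149}-r$ and obtain expected weight at least $r\cdot opt$ in linear time.

## 3 Concluding remarks

The algorithm can be made deterministic at the cost of a polylogarithmic factor in the running time. The residue $i$, the template and the numbers of iterations take only constantly many values, and all of them can be tried.

The labels and the selections enter the analysis only through the probability that one window is successful. If $K$ is rounded up to a power of two, this event prescribes a constant number of random bits. For constants $k$ and $\delta$, Naor and Naor [16] construct a space of $O(\log n)$ strings of $O(n)$ bits in which every $k$ bits are $\delta$-close to uniform. Each bit is computable in polylogarithmic time. For small enough $\delta$, a window is successful in this space with at least half its former probability. So we halve $\beta$, try every string and template in each iteration, and keep the best result. This achieves every fixed $r<\frac{120}{149}$ in $O((n+m)\log^{O(1)}n)$ time.

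The constant in Theorem 9 is $2^{2^{O(B\log B)}}$, so the algorithm is of theoretical interest only. It would be useful to obtain a ratio above $\frac45$ in linear time with a moderate dependence on the accuracy.

Finally, apart from terms that vanish as $B$ grows, the gap between our bound and $\frac56$ comes entirely from the term $\frac58D$ in Lemma 4. In particular, the proof of Theorem 8 gives $w(F_2)\ge(\frac56-2\eta)\Lambda$ whenever (1) and (2) hold and $C$ has no 4-cycle. We do not know how to remove this term in linear time.
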